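\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{A Linear Kernel for Weighted $d$-CNF Satisfiability with Random
Non-Monotone Clauses on an Arbitrary Hypergraph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gao's random model for the W[1]-complete problem WEIGHTED $d$-SAT draws a random
$d$-uniform hypergraph and places on each hyperedge a uniformly random clause with at
least one negated literal. We ask whether tractability requires the hypergraph to be
random, and show that it does not. For fixed $d$, on every hypergraph and with high
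probability over the signs, a polynomial-time algorithm reduces an instance of weight
$k$ to one with $O(k)$ variables and clauses. Its error is one-sided. A second
algorithm never errs and counts the solutions of weight $k$ in expected time
$2^{O(k)}n^{O(1)}$. We also give an explicit function of the degree sequence that, when
it tends to infinity, determines the typical largest weight of a solution up to a
constant factor.

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm solves the
problem for all hypergraphs and all weights, even when $d=2$. Requiring at least $d'$
negated literals per clause, where $2\le d'<d$, restores W[1]-hardness under randomized
reductions.
\end{abstract}

\section{Introduction}

WEIGHTED $d$-SAT asks whether a $d$-CNF formula has a satisfying assignment with exactly
$k$ true variables. It is a basic W[1]-complete problem \cite{DF}, and it stays hard when
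every clause is \emph{non-monotone}, that is, contains a negated literal \cite{Marx}. In
the worst case one therefore expects neither a fixed-parameter algorithm nor a kernel of
any size.

The typical case was first studied by Gao \cite{GaoAAAI,Gao,GaoAIJ}. His model takes a
random $d$-uniform hypergraph with edge probability $p=c\ln n/n^{d-1}$ and puts a
uniformly random non-monotone clause on each hyperedge. For fixed $k$, his algorithm
W-SAT solves such instances with high probability in time $O(k^2n+n^{O(1)})$. For
$c>kc^*$, where $c^*=(2^d-1)(d-1)!$, it also handles MINI-WEIGHTED $d$-SAT, in which the
target weight is $k\ln n$. Fountoulakis, Friedrich and Hermelin \cite{FFH} later proved
average-case fixed-parameter tractability of CLIQUE on Erd\H{o}s--R\'enyi graphs.

Gao's model has two sources of randomness, the hypergraph and the signs. Which of them
makes the problem easy? W-SAT uses both. It removes variables that are blocked by $k$
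clauses and needs the remainder to fall into small components. On a large connected
hypergraph with degrees below $k$, it removes nothing and gives up.

We show that random signs suffice. Let $H$ be any $d$-uniform hypergraph on $n$ vertices,
and let $\F(H)$ have an independent, uniformly random non-monotone clause on each
hyperedge. We identify an assignment with its set of true variables and call a satisfying
assignment a \emph{solution}. Our main result is a linear kernel.

\begin{theorem}\label{th-kernel}
Fix $d\ge2$ and $A>0$. There is a deterministic algorithm, running in time $n^{O(1)}$
whatever the value of $k$, with the following property. For every $H$ and $k$, with
probability at least $1-n^{-A}$ over $\F(H)$, it either solves the instance $(\F(H),k)$
or outputs a formula that has the same solutions as $\F(H)$, and has $O(k)$ variables and
$O(k)$ clauses of length at most $d$. In the exceptional event it may report failure or
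lose solutions, but it never creates one.
\end{theorem}

\begin{corollary}\label{cor-time}
For every $H$ and $k$, the instance $(\F(H),k)$ can be decided correctly with probability
at least $1-n^{-A}$ in time $2^{O(k)}+n^{O(1)}$. If 3-SAT on $N$ variables can be decided
in time $2^{o(N)}$, then time $2^{o(k)}+n^{O(1)}$ suffices.
\end{corollary}

Such algorithms for 3-SAT have recently been announced \cite{Claude,MP,OpenAI}. Granting
them, MINI-WEIGHTED $d$-SAT on $\F(H)$ is decided with high probability, for every $H$,
in polynomial time with an exponent independent of $k$. No other result here depends on
those announcements.

The kernel comes from a structural fact. Put
\[
q=1-\frac1{2^d-1},\qquad \mu=\mu(H)=\sum_v q^{\deg v}.
\]
The number $\mu$ is the expected number of solutions of weight one. It turns out to
control the solutions of all weights.

\begin{theorem}\label{th-structure}
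There are constants $c_1,C_1>0$, depending only on $d$, such that for every $H$:
\begin{enumerate}
\item[(a)] with probability at least $1-e^{-\mu/8}$, there is a set of at least $c_1\mu$
variables all of whose subsets are solutions of $\F(H)$;
\item[(b)] the union $B$ of all solutions of $\F(H)$ satisfies
$\E\,2^{|B|}\le e^{C_1\mu}$.
\end{enumerate}
\end{theorem}

Thus if $\mu\to\infty$, the largest weight of a solution and the logarithm of the number
of solutions are both $\Theta(\mu)$ with high probability. The all-zero assignment is with
high probability the only solution if and only if $\mu\to0$. On Gao's random hypergraph
$\E\mu=n^{1-c/c^*+o(1)}$, in agreement with his threshold $c=c^*$.

The next result allows no error, and it needs only a little noise in the signs.

\begin{theorem}\label{th-count}
For fixed $d$, there is a deterministic algorithm that counts the weight-$k$ solutions of
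any $d$-CNF formula with one non-monotone clause on each hyperedge of a hypergraph $H$.
Suppose that the clauses are independent and that on each hyperedge every non-monotone
clause has probability at least $\eta>0$. Then for every $H$ and $k$ the expected running
time is at most $(20d^5/\eta^2)^k\,n^{O(1)}$.
\end{theorem}

This covers $\F(H)$. It also covers an adversarial choice of non-monotone clauses in which
each clause is redrawn with probability $\varepsilon$, where
$\eta=\varepsilon/(2^d-1)$. Finally, the dependence on $k$ cannot be made polynomial.

\begin{theorem}\label{th-hard}
Let $d\ge2$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm
decides $(\F(H),k)$ correctly with probability at least $2/3$ for every $H$ and $k$.
\end{theorem}

Random signs on a worst-case hypergraph have been studied for refutation by Feige
\cite{Feige} and by Guruswami, Kothari and Manohar \cite{GKM}. The closest model is the
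semirandom planted model of Guruswami, Hsieh, Kothari and Manohar \cite{GHKM}, of which
$\F(H)$ is a special case. Given $\widetilde\Omega(n^{d/2})$ clauses and a hidden planted
assignment, they satisfy all but an $o(1)$ fraction of the clauses. Our task is different.
The planted assignment is known, the number of clauses is arbitrary, and we seek an exact
solution at a prescribed distance from it. We know of no earlier fixed-parameter algorithm
or kernel for this task on an arbitrary hypergraph.

Several of our tools have antecedents. Peeling down to a core is standard for planted
instances on random hypergraphs \cite{AK,Flaxman}, and one of our rules extends the
coarsening process for frozen variables \cite{AR,MR} from single variables to sets.
Computing coefficients of a logarithm from connected sets is the method of Patel and Regts
\cite{PR} for bounded degree. The main new step is a bound on every possible peeling that
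assumes nothing about degrees or expansion (Proposition~\ref{prop-small}).

Section 2 gives the model and some preliminary lemmas. Section 3 describes the algorithm
W-KERNEL, and Section 4 proves Theorems~\ref{th-kernel} and~\ref{th-structure}. Section 5
treats counting, and Section 6 lists open questions. Appendix A shows that Gao's more
general model, with at least $d'\ge2$ negated literals per clause, is hard on arbitrary
hypergraphs. Appendix B proves Theorem~\ref{th-hard}.

\section{Preliminaries and the Random-Sign Model}

Throughout, $d\ge2$ is fixed, $n\ge2$, $1\le k\le n$, and $\log$ is to base 2. Constants
may depend on $d$ and $A$, but never on $H$ or $k$. Both $H$ and $k$ are chosen before the
signs.

\subsection{Formulas on a Hypergraph}

Let $H$ be a $d$-uniform hypergraph on a set $V$ of $n$ variables, without repeated
hyperedges. A non-monotone clause on a hyperedge $f$ is specified by its nonempty set
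$N_f\subseteq f$ of negated variables. A set $S\subseteq V$ violates the clause exactly
when $S\cap f=N_f$.

\begin{definition}
In the random formula $\F(H)$, the sets $N_f$ are independent, and $N_f$ is uniform among
the $2^d-1$ nonempty subsets of $f$.
\end{definition}

Two variables are \emph{adjacent} if they share a hyperedge. The words connected and
independent, applied to sets of variables, refer to this graph. For $U\subseteq V$, let
\begin{itemize}
\item $m(U)$ be the number of hyperedges that meet $U$;
\item $t(U)$ be the number of distinct nonempty sets of the form $f\cap U$;
\item $a(U)=\prod_{v\in U}(2g_U(v)+1)$, where $g_U(v)$ is the number of neighbours of $v$
in $U$.
\end{itemize}
Clearly $t(U)\le m(U)$, $g_U(v)\le d\deg v$ and $m(U)\ge\frac1d\sum_{v\in U}\deg v$.

For $W\subseteq V$, let $H-W$ and $\F-W$ be obtained by deleting $W$ and all hyperedges or
clauses that meet it. Let $\F|_W$ be obtained by setting the variables outside $W$ to
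FALSE, simplifying, and removing duplicate clauses. It has at most $2^dt(W)$ clauses, and
its solutions are the solutions of $\F$ contained in $W$. The following facts are
immediate.
\begin{enumerate}
\item[(F1)] A fixed set $S$ is a solution of $\F(H)$ with probability $q^{m(S)}$.
\item[(F2)] A set is a solution if and only if each of its connected components is.
\item[(F3)] If $S$ is a solution of $\F$, then $S\setminus W$ is a solution of $\F-W$.
\end{enumerate}

We also use the usual bounded search tree (compare \cite{Marx}).

\begin{lemma}\label{lem-branch}
Given $v$ and $s$, one can compute in time $d^sn^{O(1)}$ a list $\mathcal L(v,s)$ of at
most $d^s$ connected solutions containing $v$, such that every solution of size at most
$s$ that contains $v$ includes a member of the list.
\end{lemma}
\begin{proof}
Start with $S=\{v\}$. If $S$ is a solution, list it. Otherwise, if $|S|<s$, take a
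hyperedge $f$ with a violated clause and branch on adding one variable of $f\setminus S$.
Any solution that includes $S$ contains such a variable. The set stays connected because
$S\cap f=N_f$ is nonempty.
\end{proof}

\subsection{Sums over Connected Sets}

Connected sets are taken to be nonempty. The first lemma is a standard induction from the
theory of cluster expansions.

\begin{lemma}\label{lem-tree}
Let $x>0$, and suppose $0\le w(v)\le x(1+x)^{-d\deg v}$ for all $v$. Then for every $u$,
\[
\sum_{K\ni u,\ K\text{ connected}}\ \prod_{v\in K}w(v)\le x.
\]
\end{lemma}
\begin{proof}
For $u\in X\subseteq V$, let $\Sigma(X,u)$ be the sum restricted to $K\subseteq X$. Each
component of $K\setminus\{u\}$ contains a neighbour of $u$, and we assign it to the first
such neighbour. By induction on $|X|$,
\[
\Sigma(X,u)\le w(u)\prod_{v\in X,\ v\sim u}\bigl(1+\Sigma(X\setminus\{u\},v)\bigr)
\le w(u)(1+x)^{d\deg u}\le x.\qedhere
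\]
\end{proof}

\begin{lemma}\label{lem-high}
For all $z\ge1$ and $\gamma,\varepsilon>0$ there is a positive integer
$\Delta=\Delta(z,\gamma,\varepsilon)$ such that, for every $H$ and $u$,
\[
\sum_K z^{|K|}a(K)\,q^{\gamma m(K)}\le\varepsilon,
\]
where $K$ ranges over the connected sets that contain $u$ and in which every variable has
degree greater than $\Delta$ in $H$.
\end{lemma}
\begin{proof}
Choose $0<x\le\varepsilon$ with $(1+x)^d\le q^{-\gamma/(2d)}$. Choose $\Delta$ so that
$z(2dj+1)q^{\gamma j/(2d)}\le x$ for all $j>\Delta$. Apply Lemma~\ref{lem-tree} with
$w(v)=z(2dj+1)q^{\gamma j/d}$ if $j=\deg v>\Delta$, and $w(v)=0$ otherwise.
\end{proof}

For the rest of the paper we fix
\[
\varepsilon_0=\frac{\ln(1/q)}{4d}<\frac12,\qquad D=\Delta(2,\tfrac12,\varepsilon_0).
\]

\section{A Kernelization Algorithm for Instances of $\F(H)$}

\subsection{General Idea}

Call $v$ \emph{free} if $\{v\}$ is a solution. If $\mu$ is much larger than $k$, we expect
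to find $k$ pairwise nonadjacent free variables. They form a solution by (F2).

Otherwise we collect variables that might be true in some solution. We repeatedly remove
a variable of small degree, or a small solution, together with every clause it meets.
Each removal weakens the formula and may trigger further removals. We must show that this
cascade stops after $O(\mu+\log n)$ variables, and that no nonempty solution, however
large, survives in what is left.

\subsection{Details of the Algorithm W-KERNEL}

Let $s=\lceil(A+2)\log n\rceil$, and let $C_0$ be a sufficiently large constant. On input
$(\F,k)$ the algorithm does the following.
\begin{enumerate}
\item Compute the independent set $I$ of free variables described in
Lemma~\ref{lem-free}. If $|I|\ge k$, return any $k$ of its elements.
\item Set $W=\emptyset$. As long as possible, add to $W$ either
\begin{enumerate}
\item[(R1)] a variable of degree at most $D$ in $H-W$, or
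\item[(R2)] a nonempty solution of $\F-W$ of size at most $s$.
\end{enumerate}
Call the final set $W^*$.
\item If $|W^*|+t(W^*)>C_0(k+\log n)$, return FAILURE.
\item If $k\le\log n$, solve $(\F|_{W^*},k)$ by exhaustive search. Otherwise return
$\F|_{W^*}$.
\end{enumerate}

\subsection{Correctness and Time Complexity of W-KERNEL}

\begin{proposition}\label{prop-time}
W-KERNEL runs in time $n^{O(1)}$ and never creates a solution. A formula that it returns
has $O(k)$ variables and clauses. If every solution of $\F$ lies in $W^*$, then any output
other than FAILURE is correct.
\end{proposition}
\begin{proof}
Line 1 takes polynomial time by Lemma~\ref{lem-free}. Line 2 makes at most $n$ additions,
each found in time $d^sn^{O(1)}=n^{O(1)}$ by Lemma~\ref{lem-branch}. In Line 4, either
$|W^*|\le2C_0\log n$ and the search is polynomial, or $k>\log n$ and
$|W^*|+t(W^*)\le2C_0k$. The other claims follow from (F2) and the definition of $\F|_W$.
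\end{proof}

\section{Algorithm W-KERNEL Succeeds With High Probability}

In this section $\F=\F(H)$, and $W^*$ is the result of Line 2, defined whether or not the
algorithm stops in Line 1.

\subsection{There Are Many Free Variables}

\begin{lemma}\label{lem-free}
One can compute in polynomial time an independent set $I$ of free variables such that
$\Prob\{|I|<c_1\mu\}\le e^{-\mu/8}$, where $c_1>0$ depends only on $d$.
\end{lemma}
\begin{proof}
Let $p_v=q^{\deg v}$, and let $\lambda(v)$ be the sum of $p_u$ over $v$ and its neighbours.
Put $b=\max_{j\in\mathbb N}djq^j$. Charging each adjacent pair to an endpoint of smaller
degree gives
\[
\sum_vp_v\lambda(v)\le\sum_vp_v^2+2\sum_v d\deg(v)\,p_v^2\le(1+2b)\mu.
\]
Let $M=2(1+2b)$ and $V'=\{v:\lambda(v)\le M\}$. Then $\mu'=\sum_{v\in V'}p_v\ge\mu/2$. Let
$I$ be a maximal independent subset of the free variables in $V'$, found greedily.

Fix an independent set $J\subseteq V'$. Let $J'$ consist of the variables of $V'$ that are
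neither in $J$ nor adjacent to it. If $I=J$, then every variable of $J$ is free and no
variable of $J'$ is. These two events depend on disjoint sets of hyperedges. The first has
probability $\prod_{v\in J}p_v$.

For the second we use negative association \cite{JP}. For each $f$, at most one of the
indicators $\mathbf 1[N_f=\{u\}]$, $u\in f$, equals 1, and different hyperedges are
independent. Hence the family of all these indicators is negatively associated. The events
``$u$ is not free'' are increasing in disjoint subfamilies. So the second event has
probability at most $\prod_{u\in J'}(1-p_u)\le e^{-\mu'+M|J|}$. Summing over $J$,
\[
\E\,(2e^M)^{-|I|}\le e^{-\mu'}\prod_{v\in V'}(1+p_v/2)\le e^{-\mu'/2}\le e^{-\mu/4}.
\]
Markov's inequality gives the lemma with $c_1=1/(8(M+\ln2))$.
\end{proof}

\subsection{The Peeled Set Is Small}

\begin{definition}
A set $U$ is \textbf{peelable} if it has an ordered partition $B_1,\dots,B_r$, $r\ge0$,
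such that, with $W_i=B_1\cup\dots\cup B_{i-1}$, each block $B_i$ is either a single
variable of degree at most $D$ in $H-W_i$ (type 1) or a solution of $\F-W_i$ of any size
(type 2).
\end{definition}

The set $W^*$ is peelable. So is any union of solutions $S_1,S_2,\dots$, since by (F3) the
nonempty sets $S_i\setminus(S_1\cup\dots\cup S_{i-1})$ are blocks of type 2.

\begin{proposition}\label{prop-small}
There is a constant $C_1$, depending only on $d$, such that any peelable set $W$, chosen
as a function of $\F$, satisfies
\[
\E\bigl[2^{|W|}q^{-t(W)/6}\bigr]\le e^{C_1\mu}.
\]
\end{proposition}

A union bound over ordered partitions would cost at least $|U|!$, which is too much. We
count instead the comparisons between adjacent variables. The argument adapts the familiar
fact that an acyclic orientation is determined by its out-degrees.

\begin{lemma}\label{lem-peel}
A fixed set $U$ is peelable with probability at most $(2q^{-D})^{|U|}a(U)\,q^{m(U)}$.
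\end{lemma}
\begin{proof}
Given an ordered partition of $U$, let $\rho(u)$ be the index of the block of $u$. The
\emph{pattern} of $\rho$ is the list of the values $\sgn(\rho(u)-\rho(v))$ over adjacent
$u,v\in U$. The \emph{score} of $u$ is the sum of these values over its neighbours $v$ in
$U$. It takes at most $2g_U(u)+1$ values.

The scores determine the pattern. Indeed, suppose $\rho$ and $\rho'$ have the same scores.
Multiplying the score of $u$ by $\rho(u)$ and summing over $u$ gives
\[
\sum_{\{u,v\}}|\rho(u)-\rho(v)|=\sum_{\{u,v\}}(\rho(u)-\rho(v))\sgn(\rho'(u)-\rho'(v)),
\]
where the sums are over adjacent pairs in $U$. Each term on the right is at most the
corresponding term on the left. So the two patterns agree wherever $\rho(u)\ne\rho(v)$,
and by symmetry they agree everywhere. Thus there are at most $a(U)$ patterns.

For a hyperedge $f$ meeting $U$, let $M_f$ be the set of variables in $f\cap U$ on which
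$\rho$ is smallest. The variables of $f$ are pairwise adjacent, so the pattern determines
the nonempty set $M_f$.

Now suppose the partition shows that $U$ is peelable, and let $R$ be the union of the
blocks of type 1. If $B_i$ is the first block to meet $f$, then $f$ belongs to $H-W_i$ and
$M_f=B_i\cap f$. Consequently:
\begin{enumerate}
\item[(i)] at most $D|U|$ hyperedges $f$ have $M_f\cap R\ne\emptyset$;
\item[(ii)] every other hyperedge $f$ meeting $U$ has $N_f\ne M_f$.
\end{enumerate}
Condition (i) depends only on the pattern and $R$. For a fixed pair satisfying (i),
condition (ii) has probability at most $q^{m(U)-D|U|}$. There are at most $2^{|U|}a(U)$
pairs.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-small}]
Put $z=4q^{-D}$ and
\[
\psi(U)=z^{|U|}a(U)\,q^{m(U)-t(U)/6}.
\]
By Lemma~\ref{lem-peel}, the expectation is at most $\sum_{U\subseteq V}\psi(U)$.

Let $\Delta=\Delta(z,\frac16,1)$ and $L=\{v:\deg v\le\Delta\}$. Then
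$|L|\le q^{-\Delta}\mu$. Adding a variable of $L$ to $U$ does not decrease $m(U)$,
increases $t(U)$ by at most $\Delta$, and multiplies $a(U)$ by at most
$(2d\Delta+1)3^{d\Delta}$. So it multiplies $\psi(U)$ by at most a constant $C_2$.
Moreover, $\psi$ is multiplicative over connected components. Hence
\begin{equation}\label{eq-split}
\sum_{U\subseteq V}\psi(U)\le(1+C_2)^{|L|}
\exp\Bigl(\sum_{K\subseteq V\setminus L,\ K\text{ connected}}\psi(K)\Bigr).
\end{equation}
Assign each $K$ in the last sum to a variable $u\in K$ of smallest degree. It suffices to
show that the sets assigned to $u$ contribute $O(q^{\deg u})$.

First consider those with $m(K)\ge\frac32\deg u$. They satisfy
\[
m(K)-t(K)/6\ge\tfrac56m(K)\ge\deg u+\tfrac16m(K).
\]
By the choice of $\Delta$, their total contribution is at most $q^{\deg u}$.

Next suppose $m(K)<\frac32\deg u$. For every $v\in K$, the number of hyperedges containing
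both $u$ and $v$ is at least $\deg u+\deg v-m(K)>\frac12\deg u$. The hyperedges through
$u$ have $d\deg u$ incidences in total, so fewer than $2d$ variables $v$ have this
property. Thus there are at most $2^{2d}$ such sets $K$, each of size less than $2d$. For
each of them, $z^{|K|}$, $a(K)$ and $t(K)$ are bounded by constants, and
$m(K)\ge\deg u$. They too contribute $O(q^{\deg u})$.

Summing over $u$, the right side of (\ref{eq-split}) is $e^{O(\mu)}$.
\end{proof}

\subsection{No Solution Survives the Peeling}

We use the Lov\'asz Local Lemma in its conditional form
\cite[Lemma 5.1.1 and its proof]{AS}. Suppose events $\mathcal A_i$ have a dependency
graph and numbers $0\le y_i<1$ with
$\Prob\{\mathcal A_i\}\le y_i\prod_{j\sim i}(1-y_j)$ for all $i$. Then with positive
probability none of them occurs. Further, $\mathcal A_i$ has probability at most $y_i$
conditioned on the non-occurrence of any collection of the other events.

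\begin{lemma}\label{lem-lll}
Let $H'$ have at most $n$ vertices, all of degree greater than $D$. Conditioned on having
no nonempty solution of size at most $s$, the formula $\F(H')$ has a nonempty solution with
probability at most $n2^{-s}$.
\end{lemma}
\begin{proof}
For each connected set $K$ of $H'$, let $\mathcal A_K$ be the event that $K$ is a solution,
and put $y_K=q^{m(K)/2}$, with $m$ computed in $H'$. By the choice of $D$,
\begin{equation}\label{eq-y}
\sum_{K\ni u}2^{|K|}y_K\le\varepsilon_0\quad\text{for every }u.
\end{equation}
Join $K$ to $K'$ if some hyperedge meets both. This is a dependency graph. The hyperedges
meeting $K$ cover at most $d\,m(K)$ variables, and every $K'$ joined to $K$ contains one of
them. Since $1-y\ge e^{-2y}$ for $0\le y\le\frac12$,
\[
y_K\prod_{K'\sim K}(1-y_{K'})\ge y_Ke^{-2d\varepsilon_0m(K)}=q^{m(K)}
=\Prob\{\mathcal A_K\}.
\]
By (F2), we are conditioning on the non-occurrence of all $\mathcal A_K$ with $|K|\le s$.
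The conditional probability of a nonempty solution is therefore at most
$\sum_{|K|>s}y_K$, which is at most $n2^{-s}$ by (\ref{eq-y}).
\end{proof}

The hypergraph $H-W^*$ depends on the signs. To apply Lemma~\ref{lem-lll} to it, we
determine the conditional distribution of $\F-W^*$ exactly.

\begin{proposition}\label{prop-safe}
With probability at least $1-n2^{-s}$, every solution of $\F$ is contained in $W^*$.
\end{proposition}
\begin{proof}
Call $W$ \emph{reachable} if some sequence of applications of (R1) and (R2) leads from
$\emptyset$ to $W$. Call it \emph{closed} if neither rule applies to it.

Every reachable set is contained in every closed set $W$. Otherwise, consider the first
step that adds a block $B'\not\subseteq W$ to a set $W_0\subseteq W$. If it uses (R1), its
variable has degree at most $D$ in $H-W_0$, and hence in $H-W$. If it uses (R2), then by
(F3) the set $B'\setminus W$ is a nonempty solution of $\F-W$ of size at most $s$. Either
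way $W$ is not closed.

It follows that $W^*=W$ if and only if $W$ is both reachable and closed. For fixed $W$,
reachability depends only on the clauses that meet $W$, and closedness only on the other
clauses. Suppose $\Prob\{W^*=W\}>0$. Then all degrees in $H-W$ exceed $D$. Given $W^*=W$,
the formula $\F-W$ is distributed as $\F(H-W)$ conditioned on having no nonempty solution
of size at most $s$.

By Lemma~\ref{lem-lll}, with probability at least $1-n2^{-s}$ the formula $\F-W^*$ has no
nonempty solution. The proposition now follows from (F3).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th-structure}}]
Part (a) follows from Lemma~\ref{lem-free} and (F2). Part (b) follows from
Proposition~\ref{prop-small}, because $B$ is peelable.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th-kernel}}]
If $\mu\ge\max(k/c_1,\,8A\ln n)$, then by Lemma~\ref{lem-free}, Line 1 returns a solution
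with probability at least $1-n^{-A}$.

Otherwise $\mu=O(k+\log n)$. Since $2\ge q^{-1/6}$, Proposition~\ref{prop-small} gives
\[
\Prob\{|W^*|+t(W^*)>y\}\le e^{C_1\mu}q^{y/6}.
\]
For $y=C_0(k+\log n)$ with $C_0$ large, this is at most $n^{-A}/2$. By
Proposition~\ref{prop-safe}, some solution leaves $W^*$ with probability at most
$n2^{-s}\le n^{-A}/2$. Proposition~\ref{prop-time} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor-time}}]
Exhaustive search on the kernel takes time $2^{O(k)}$. For the second claim, a Boolean
circuit of size $O(k)$ can check the clauses of the kernel, add up its variables and
compare the sum with $k$. One new variable per gate turns this circuit into an instance of
3-SAT with $O(k)$ variables and clauses.
\end{proof}

\section{Counting Solutions Without Error}

A \emph{cluster} is a connected set that is a union of solutions. We first give a
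worst-case bound in terms of the number of clusters.

\begin{lemma}\label{lem-count}
If a formula with non-monotone clauses has $\kappa$ clusters of size at most $k$, then its
weight-$k$ solutions can be counted in time $(1+\kappa)(2d)^kn^{O(1)}$.
\end{lemma}
\begin{proof}
To list the clusters, start from $\emptyset$. For each set $U'$ found so far, each $v$ and
each $S\in\mathcal L(v,k)$, keep $U'\cup S$ if it is new, connected and of size at most
$k$. Every set kept is a cluster.

Conversely, let $U$ be a cluster of size at most $k$, and suppose $U'\subsetneq U$ has been
found. Choose $v\in U\setminus U'$, adjacent to $U'$ if $U'\ne\emptyset$. Some solution
inside $U$ contains $v$, so some $S\in\mathcal L(v,k)$ lies in $U$. Then $U'\cup S$ is a
larger subset of $U$ that is found. Hence $U$ is eventually found. The listing takes time
$(1+\kappa)d^kn^{O(1)}$.

For $T\subseteq V$, let $Z_T=\sum_S\prod_{v\in S}x_v$, summed over the solutions
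$S\subseteq T$. Its constant term is 1, so $\ln Z_T$ is a formal power series. This series
consists of the terms of $\ln Z_V$ that involve only variables in $T$. By
inclusion--exclusion,
\[
\varphi(U)=\sum_{T\subseteq U}(-1)^{|U\setminus T|}\ln Z_T
\]
consists of the terms whose set of variables is exactly $U$. All of them have degree at
least $|U|$.

If $U$ is disconnected, then $Z_U$ factors by (F2), and so $\varphi(U)=0$. If some $v\in U$
lies in no solution inside $U$, then $x_v$ does not occur in $Z_U$, and again
$\varphi(U)=0$. Thus, up to degree $k$, the series $\ln Z_V$ is the sum of $\varphi(U)$
over the clusters of size at most $k$.

Now set every $x_v$ equal to one variable $x$ and work modulo $x^{k+1}$. Each $\varphi(U)$
is computed in time $3^kn^{O(1)}$ by running over $S\subseteq T\subseteq U$. All
coefficients are rationals of polynomial length. Add the results, exponentiate, and read
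off the coefficient of $x^k$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th-count}}]
A cluster is peelable with blocks of type 2 only. The proof of Lemma~\ref{lem-peel} with
$R=\emptyset$ shows that a fixed connected set $U$ is a cluster with probability at most
\[
a(U)(1-\eta)^{m(U)}\le\prod_{v\in U}(2d\deg v+1)e^{-\eta\deg v/d}.
\]
Put $x=\eta/(2d^2)$ and $\Lambda=10d^4/\eta^2$. For every $j\ge0$,
\[
(2dj+1)e^{-\eta j/(2d)}\le1+4d^2/\eta\le\Lambda x,\qquad
e^{-\eta j/(2d)}\le(1+x)^{-dj}.
\]
So Lemma~\ref{lem-tree} applies to $w(v)=\Lambda^{-1}(2d\deg v+1)e^{-\eta\deg v/d}$, and it
gives $\E\kappa\le nx\Lambda^k\le n\Lambda^k$. Now apply Lemma~\ref{lem-count}.
\end{proof}

\section{Discussions}

Random non-monotone signs make WEIGHTED $d$-SAT fixed-parameter tractable on every
hypergraph, with a linear kernel. The appendices show two limits: the problem stays
NP-hard under randomized reductions when $k$ is large, and it becomes W[1]-hard under such
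reductions when clauses with a single negated literal are excluded and $d\ge3$.

Two questions remain. First, W-SAT knows when it fails, whereas W-KERNEL may lose a
solution without noticing. For $d=2$ this is easy to repair. The search in
Lemma~\ref{lem-branch} never branches, so we may take $s=n$. Then no solution is lost, and
Proposition~\ref{prop-small} still bounds the size of the kernel. We do not know whether a
linear kernel with detectable failure exists for $d\ge3$.

Second, Theorems~\ref{th-kernel} and~\ref{th-structure} are proved for uniform signs only.
Under the weaker hypothesis of Theorem~\ref{th-count}, a pair of variables can be far more
likely to be a solution than either of its members. A linear kernel in that setting would
need a replacement for $\mu$.

\appendix

\section{The Model with at Least $d'$ Negated Literals}

Let $\F(H,d')$ be defined like $\F(H)$, but with $N_f$ uniform among the subsets of $f$ of
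size at least $d'$. On a random hypergraph this is the generalized model of \cite{Gao}.

\begin{proposition}
Let $2\le d'<d$. Suppose a fixed-parameter algorithm decides $(\F(H,d'),k)$ correctly with
probability at least $2/3$ for every $H$ and $k$. Then INDEPENDENT SET, and hence every
problem in W[1], has a randomized fixed-parameter algorithm.
\end{proposition}
\begin{proof}
Let $\Gamma$ be a graph on a set $X$ of $\nu$ vertices, where we may assume that $\nu$ is
large and $d'\le k\le\nu$. Add a set $Y$ of $\nu^2$ new vertices. A $d$-set
$f\subseteq X\cup Y$ is a hyperedge of $H$ if $|f\cap X|<d'$, or if $|f\cap X|=d'$ and
$f\cap X$ contains an edge of $\Gamma$.

An independent set of $\Gamma$ meets every hyperedge in fewer than $d'$ vertices, so it is
always a solution. Any other $k$-set $S$ includes a $d'$-set $M$ that meets $Y$ or contains
an edge of $\Gamma$. For every $(d-d')$-set $P\subseteq Y\setminus S$, the set $M\cup P$ is
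a hyperedge, and $S$ violates its clause with probability at least $2^{-d}$. There are at
least $\nu^2-\nu$ choices of $P$. So the probability that some such $S$ is a solution is at
most
\[
(\nu+\nu^2)^\nu\exp\bigl(-2^{-d}(\nu^2-\nu)\bigr)=o(1).
\]
Hence, with high probability, the weight-$k$ solutions are exactly the independent $k$-sets
of $\Gamma$. Sample the formula and run the assumed algorithm.
\end{proof}

\section{Hardness for Unbounded Weights}

We prove Theorem~\ref{th-hard}. By the PCP theorem and the reductions in
\cite{AlK,ALMSS}, there is a rational $\gamma>0$ for which the following is NP-hard: given
a graph $\Gamma$ with $\nu$ vertices and maximum degree 3, and an integer $r\ge\gamma\nu$,
distinguish $\alpha(\Gamma)\ge r$ from $\alpha(\Gamma)\le r-\gamma\nu$. Here $\alpha$ is
the independence number. As in reductions that withstand random deletions \cite{BRS}, we
replace each vertex by many copies. The additional difficulty is to obtain a prescribed
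constraint from uniformly random signs.

\begin{proof}[\textbf{Proof of Theorem~\ref{th-hard}}]
Let $\theta=1/(2^d-1)$. The construction uses constants $T$, $\ell$ and $L$, chosen later
in this order.

\emph{Links.} Take a complete $d$-uniform hypergraph on a set $Q$ of $\nu$ auxiliary
variables. Its value of $\mu$ tends to zero. By Theorem~\ref{th-structure}(b), with high
probability its clauses force all of $Q$ to be false. We therefore consider only
assignments that avoid $Q$.

Fix $P\subseteq Q$ of size $d-2$. A \emph{link} between $u,v\notin Q$ is the hyperedge
$\{u,v\}\cup P$. It imposes $u\Rightarrow v$, $v\Rightarrow u$ or $\bar u\vee\bar v$, each
with probability $\theta$, and otherwise imposes nothing.

\emph{Bundles.} Join $x$ to $y$ by a path of $\ell\ge2$ links with new interior variables.
Given values for $x$ and $y$, make true exactly those interior variables that are implied
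by a true endpoint. This satisfies the path except in the following cases, in which no
extension exists.
\begin{itemize}
\item The values are $(1,0)$ and all links are implications directed away from $x$, or
symmetrically for $(0,1)$. Each of these has probability $\theta^\ell$.
\item The values are $(1,1)$, one link has the form $\bar u\vee\bar v$, and all the others
are implications directed towards it. This has probability $\ell\theta^\ell$.
\end{itemize}
The factor $\ell$ separates the two cases. A \emph{bundle} consists of
$R=\lceil\theta^{-\ell}/\sqrt\ell\rceil$ internally disjoint paths from $x$ to $y$. Call it
\emph{sound} if $(1,1)$ is the one and only pair of values that does not extend. It is
unsound with probability at most
\[
\delta_\ell=2R\theta^\ell+\exp(-R\ell\theta^\ell),
\]
which tends to zero as $\ell\to\infty$.

\emph{The construction.} Replace each vertex of $\Gamma$ by $T$ \emph{terminals}. For each
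edge $ij$, join every terminal of $i$ to every terminal of $j$ by a bundle. Link each
terminal $x$ to $L$ new variables, its \emph{leaves}.

Let $\xi_x$ count the leaves $u$ with $u\Rightarrow x$, and let $\zeta_x$ count those with
$\bar u\vee\bar x$. The largest possible number of true leaves is $L-\xi_x$ if $x$ is false
and $L-\zeta_x$ if $x$ is true. The gain $h_x=\xi_x-\zeta_x$ has mean zero and variance
$\sigma^2=2\theta L$. By the central limit theorem, its positive part satisfies
$\E h_x^+\ge\sigma/3$ once $L$ is large.

Let $w_i$ be the sum of $h_x^+$ over the terminals of $i$, and let $\bar w=\E w_i$. Then
$\bar w\ge T\sigma/3$ and $\E|w_i-\bar w|\le\sigma\sqrt T\le3\bar w/\sqrt T$. Call $i$
\emph{bad} if some bundle at one of its terminals is unsound, and put
\[
Y=\sum_x(L-\xi_x),\qquad
\mathrm{Err}=\sum_i|w_i-\bar w|+\bar w\cdot\#\{i:i\text{ is bad}\}.
\]
Then $\E\,\mathrm{Err}\le\bar w\nu\,(3/\sqrt T+3T^2\delta_\ell)$.

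\emph{The largest weight.} Let OPT be the largest size of a solution that avoids $Q$. There
are at most $C_3\nu$ terminals and interior variables, where $C_3=T+2T^2R\ell$ does not
depend on $L$. We claim that
\[
-\mathrm{Err}\le\mathrm{OPT}-Y-\bar w\,\alpha(\Gamma)\le\mathrm{Err}+C_3\nu.
\]
For the upper bound, take any solution avoiding $Q$, and let $I$ be the set of vertices of
$\Gamma$ with a true terminal. The vertices of $I$ that are not bad form an independent
set. So the number of true leaves is at most
$Y+\sum_{i\in I}w_i\le Y+\bar w\,\alpha(\Gamma)+\mathrm{Err}$.

For the lower bound, delete the bad vertices from a maximum independent set. Make true
exactly those terminals $x$ of the remaining vertices that have $h_x>0$. A bundle with a
true endpoint is sound and its other endpoint is false, so every bundle extends. Setting
the leaves optimally gives the bound.

Choose $T$ and then $\ell$ so that $3/\sqrt T+3T^2\delta_\ell\le\gamma/400$. Then choose $L$
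so large that, in addition, $C_3\le\gamma\bar w/8$. By Markov's inequality,
$\mathrm{Err}\le\gamma\bar w\nu/4$ with probability at least $0.99$. Since $Y$ is a sum of
$T\nu$ independent bounded variables, $Y=\E Y+o(\nu)$ with high probability. So for large
$\nu$, with probability at least $0.98$, all solutions avoid $Q$ and
\[
|\mathrm{OPT}-\E Y-\bar w\,\alpha(\Gamma)|<\gamma\bar w\nu/2.
\]

\emph{The exact weight.} Put $j=\lceil\E Y+\bar w(r-\gamma\nu/2)\rceil\ge0$. This is
computable in polynomial time, because $\E Y=T\nu L(1-\theta)$ and $\bar w$ is a rational
constant. On the event above, $\mathrm{OPT}\ge j$ if $\alpha(\Gamma)\ge r$, and
$\mathrm{OPT}<j$ if $\alpha(\Gamma)\le r-\gamma\nu$.

Let $n_0$ be the number of variables so far. If $j>n_0$, answer no. Otherwise add $n_0$
isolated variables and put $k=n_0+j$. On the same event, a solution of weight exactly $k$
exists if and only if $\mathrm{OPT}\ge j$.

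Both $H$ and $k$ depend only on $(\Gamma,r)$. Sampling $\F(H)$ and running a polynomial-time
algorithm of success probability $2/3$ therefore decides the gap problem with probability
greater than $0.6$. This gives $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\end{document}
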